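# Logarithmic hardness and quasi-polynomial approximation of Γ-robust two-stage project scheduling

Claude

*Autonomous unpublished manuscript*

*Keywords:* Robust project scheduling, Budgeted uncertainty, Two-stage robust optimization, Hardness of approximation, Approximation algorithms

**Abstract.** We study the choice of a baseline schedule for a project with $n$ tasks, at most $\Gamma$ of which overrun, when deviations from the baseline are penalized. Koster, Segschneider and Ventsch proved that the second stage problem, which asks for the worst scenario for a given baseline, is strongly NP-hard. We show that both this problem and the complete two-stage problem are NP-hard to approximate within any constant factor. Unless NP has randomized quasi-polynomial algorithms, quasi-polynomial time does not suffice for a factor $(\log n)^{1-\varepsilon}$ in the second stage problem or $(\log n)^{1/2-\varepsilon}$ in the complete problem.

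For polynomially bounded integer data, we give quasi-polynomial algorithms with factors $O(\log\Gamma/\log\log\Gamma)$ and $O(\sqrt{\log\Gamma})$, respectively. The lower bounds hold for such data, so both exponents are optimal under the stated assumption.

## 1. Introduction

A project plan usually has to be announced before the task durations are known. Late promised dates are expensive, and so is revising the dates afterwards. Koster et al. (2024) model this conflict as a robust version of the two-stage problem of Zhu et al. (2007). A baseline schedule is fixed first. Then up to $\Gamma$ tasks are delayed, in the sense of Bertsimas and Sim (2004), and the schedule is repaired at minimum cost.

Their Theorem 1 states that computing the worst-case repair cost of a given baseline is strongly NP-hard. It leaves open how well this cost can be approximated. It also does not settle the difficulty of the complete problem, since one might find a good baseline without being able to evaluate it.

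Our first contribution is a pair of lower bounds. Neither problem has a polynomial-time constant-factor approximation unless P = NP. In quasi-polynomial time, the second stage problem cannot be approximated within $(\log n)^{1-\varepsilon}$ unless NP ⊆ QP (Theorem 1). A baseline within $(\log n)^{1/2-\varepsilon}$ of the optimum cannot be found in such time unless NP ⊆ RQP (Theorem 2). Here QP and RQP denote deterministic and one-sided randomized quasi-polynomial time. No number in the hard instances exceeds $n$.

As a second contribution, we match both exponents for arbitrary precedence graphs with earliness and lateness penalties. For integer data bounded by $W$, we obtain the factors $O(\log\Gamma/\log\log\Gamma)$ and $O(\sqrt{\log\Gamma})$ in time $2^{(\log nW)^{O(1)}}$ (Theorems 3 and 4). For polynomially bounded data, quasi-polynomial time and NP ⊄ QP, the complete problem is thus strictly easier to approximate than its own subproblem.

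Section 2 reviews related work and Section 3 recalls the model. The lower bounds are proved in Section 4 and the algorithms are developed in Section 5. Section 6 names open questions.

## 2. Literature review

The worst-case makespan under budgeted uncertainty can be computed by dynamic programming; see Bruni et al. (2017). Wu et al. (2026) prove constant-factor hardness when tasks are delayed in groups, and they name tardiness objectives as a direction for research. Minoux (2011) studies the complexity of two-stage linear programs with uncertain right-hand sides. El Housni and Goyal (2021) give tight guarantees for budgeted uncertainty and nonnegative recourse matrices. They ask about network matrices, of which the present model is a special case. We know of no published approximation bounds for this model.

The closest results concern network design. Halperin and Krauthgamer (2003) prove polylogarithmic hardness of group Steiner tree, building on an integrality gap of Halperin et al. (2007). We borrow their idea of repeating a covering instance along a tree with geometrically decreasing costs, and Theorem 1 is a close relative of their result. For Theorem 2 we must also control scenarios that skip levels of the tree, which is the purpose of Lemma 3. Our covering instance is a simple variant of those of Lund and Yannakakis (1994) and Feige (1998). The pruning of partial assignments in Theorem 2 is a standard device; see Ogihara (1995).

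Algorithm 1 follows the recursive greedy method of Chekuri and Pál (2005), in the form for trees due to Ghuge and Nagarajan (2022). The balanced decomposition and the merging of recursion levels come from these papers and from Grandoni et al. (2019). Their results concern a single root, whereas earliness penalties create many sources of limited supply. We handle these with a quadratic potential, as is common in load balancing (Awerbuch et al., 1995). We also use a variant of the light edges of Sleator and Tarjan (1983), and approximate separation as in Feige et al. (2007).

## 3. The Γ-robust two-stage problem

We use the notation of Koster et al. (2024). The precedence graph $G=(V,A)$ with $V=\{v_0,\dots,v_{n+1}\}$ is acyclic, and every task lies on a path from the dummy $v_0$ to the dummy $v_{n+1}$. In a scenario from
$$\mathcal U_\Gamma=\{\xi\in[0,1]^V:\|\xi\|_1\le\Gamma\},$$
task $v$ takes time $t_v+u_v\xi_v$. A baseline $F\in\mathbb R^V_{\ge0}$ of finish times has repair cost
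$$f(\xi,F)=\min\Big\{\sum_{v}(d_v^+y_v^++d_v^-y_v^-):\ y_{v_0}=0,\ F_w+y_w\ge F_v+y_v+t_w+u_w\xi_w\ \ \forall (v,w)\in A\Big\},\tag{1}$$
where $y^\pm$ are the positive and negative parts of $y$. The *second stage problem* and the *complete problem* are
$$\Omega(F)=\max_{\xi\in\mathcal U_\Gamma}f(\xi,F)\qquad\text{and}\qquad \mathrm{OPT}=\min_{F\ge0}\mathrm{cost}(F),\quad \mathrm{cost}(F)=c^TF+\Omega(F).$$

All data are nonnegative integers bounded by $W$, and $1\le\Gamma\le n$. In the second stage problem, $F$ is part of the data. A $\rho$-approximation is a deterministic algorithm that returns a scenario with $f(\xi,F)\ge\Omega(F)/\rho$ or a baseline with $\mathrm{cost}(F)\le\rho\,\mathrm{OPT}$, respectively. It need not report the cost of this baseline. Logarithms are binary, and in asymptotic bounds they are at least 1.

Since $y_{v_0}=0$, we may put $d^+_{v_0}=0$ and $d^-_{v_0}=\sum_vd_v^+$. The dual of (1) maximizes $\sum_{(v,w)\in A}(F_v-F_w+t_w+u_w\xi_w)x_{(v,w)}$ over the polytope $X$ of all $x\ge0$ whose net inflow at each $v$ lies in $[-d_v^-,d_v^+]$ (Koster et al., 2024, proof of Theorem 2).

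We use this dual in path form. A *flow* assigns amounts $z_P\ge0$ to paths such that at most $d_v^-$ starts and at most $d_v^+$ ends at each $v$. A path $P$ from $p$ to $r$ has *gain*
$$F_p-F_r+\sum_{w\in P\setminus\{p\}}(t_w+u_w\xi_w),\tag{2}$$
and $f(\xi,F)$ is the maximum total gain of a flow.

**Lemma 1.** *Let $\lambda\ge1$.*

*(a) The function $f$ is nondecreasing in $\xi$, and $f(\xi,\lambda F)\le\lambda f(\xi/\lambda,F)$.*

*(b) The maximum of $f(\xi/\lambda,F)$ over $\mathcal U_\Gamma$ is attained by a 0/1 scenario and an integral flow whose arcs form an undirected forest.*

*(c) Suppose there are no earliness penalties, that is, $d_v^-=0$ for $v\ne v_0$. Then $f(\xi,F)=\sum_vd_v^+(F_{v_0}+C_v(\xi)-F_v)^+$, where $C_v(\xi)$ is the longest duration of a path from $v_0$ to $v$.*

**Proof.** Part (a) follows from (2) and $t,u\ge0$. For (b), the dual objective is affine in each of $\xi$ and $x$, so it is maximized at a pair of vertices. These are integral by total unimodularity. The support of a vertex of $X$ has no undirected cycle, since we could perturb along such a cycle in both directions. In (c), it is optimal to finish every task as early as possible. ∎

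## 4. Hardness of approximation

### 4.1. A covering problem

We start from the regular form of label cover (Arora et al., 1998; Raz, 1998; Feige, 1998). From a 3-CNF formula $\varphi$ of length at most $m$ and a number $\delta\in(0,1/2]$, the following can be constructed in time $m^{O(\log(1/\delta))}$.

INSTANCE: A bipartite graph that is regular on both sides, label sets $\Sigma$ and $\Sigma'$ for the left and right side, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps its left label to its right label.

PROMISE: If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta$.

We may assume that all sizes and degrees depend only on $m$ and $\delta$. For this, pad the underlying 3SAT-5 formula with copies of itself and a smaller satisfiable remainder.

For a collection $\mathcal A$ of subsets of a set $M$, let $\mathrm{cov}(\mathcal A)$ be the fraction of $M$ that it covers.

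**Lemma 2.** *Given $\varphi$ and an integer $h\ge2$, one can construct in time $m^{O(\log h)}$ a set $M$, an indexed collection $\mathcal C$ of subsets and an integer $k\le|\mathcal C|$, where $|M|$, $|\mathcal C|$ and $k$ depend only on $m$ and $h$. If $\varphi$ is satisfiable, some $k$ members of $\mathcal C$ cover $M$. Otherwise, every $\mathcal A\subseteq\mathcal C$ satisfies*
$$\mathrm{cov}(\mathcal A)\le\frac{|\mathcal A|}k\qquad\text{and}\qquad \mathrm{cov}(\mathcal A)+\frac{\mathrm{cov}(\mathcal A)^2}{16}\le\frac{|\mathcal A|}k+\frac1{h^2}.\tag{3}$$

**Proof.** Take $\delta=h^{-2}$ and let $k$ be the number of left vertices. Embed $\Sigma'$ in a vector space over $\mathbb F_2$ with fewer than $2|\Sigma'|$ points. The elements of $M$ are the triples $(e_0,e_1,\chi)$, where $e_0,e_1$ are possibly equal edges with the same right endpoint and $\chi$ is an affine map from this space to $\mathbb F_2$.

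There is one set for each left vertex $a$ and each $\alpha\in\Sigma$. It contains $(e_0,e_1,\chi)$ if, for some $i\in\{0,1\}$, the edge $e_i$ is incident to $a$ and $\chi(\pi_{e_i}(\alpha))=i$. A labeling that satisfies all edges gives $e_0$ and $e_1$ the same projected label, so its $k$ sets cover $M$.

Now let $\varphi$ be unsatisfiable and choose an element uniformly. Let $E_i$ be the event that $\mathcal A$ covers it through the index $i$. Then $\mathbb P(E_i)\le|\mathcal A|/(2k)$, which proves the first inequality.

Suppose a fraction $\mu$ of the left vertices occurs in $\mathcal A$, so that $\mathrm{cov}(\mathcal A)\le2\mu$. Give each of them a label with which it occurs, and label the others arbitrarily. By Jensen's inequality, the left endpoints of both $e_0$ and $e_1$ occur in $\mathcal A$ with probability at least $\mu^2$. Their projected labels agree with probability at most $\delta$, as one sees by giving each right vertex its most frequent projected label. The values of $\chi$ at two distinct points are independent and uniform. Hence
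$$\mathbb P(E_0\cap E_1)\ge(\mu^2-\delta)/4\ge\mathrm{cov}(\mathcal A)^2/16-\delta,$$
and inclusion–exclusion gives the second inequality. ∎

### 4.2. The project network

We build a project $G_\varphi$ with $t=0$, without earliness penalties, and with $\Gamma=hk^h$.

For every word $p\in\mathcal C^i$ with $1\le i\le h$, there is a chain of $k^{h-i}$ tasks, each with $u=k^i$. It follows the chain of the word obtained by deleting the last letter, or $v_0$ if $i=1$. Delaying a whole chain thus causes a delay of $k^h$.

For every $x=(x_1,\dots,x_h)\in M^h$, there is a *milestone* with $u=0$. It follows $v_0$ and the chains of all words $(C_1,\dots,C_h)$ with $x_i\in C_i$ for every $i$. Tasks without a successor precede $v_{n+1}$.

The number of tasks satisfies $\Gamma\le n\le m^{O(h\log h)}$. For a milestone $x$, put $T_x(\xi)=C_x(\xi)/k^h\in[0,h]$.

**Lemma 3.** *If $\varphi$ is satisfiable, some $\xi\in\mathcal U_\Gamma$ has $T_x(\xi)=h$ for all $x$. Otherwise, for all $\xi\in[0,1]^V$, all $\theta\in[1,h]$ and uniformly random $x$,*
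$$\mathbb E\,(T_x(\xi)-\theta)^+\le\frac{19h}{\theta}\cdot\frac{\|\xi\|_1}{\Gamma}.$$

**Proof.** In the first case, delay the chains of all words whose letters belong to a fixed cover by $k$ sets. This takes $\sum_ik^ik^{h-i}=\Gamma$ delays.

In the second case, let $a_p$ be the average of $\xi$ on the chain of $p$, with $a_\emptyset=0$. For a word $p$ of length $i$, define
$$Z_p=a_p+Y_p,\qquad Y_p=\max\{Z_{pC}:x_{i+1}\in C\in\mathcal C\},$$
where $Y_p=0$ if $i=h$ or the set is empty. Then $T_x(\xi)\le Z_\emptyset$.

Let $\gamma(r)=\min\{1,r/\theta\}^2$ and $\psi(r)=\int_0^r\gamma$, so that $\psi(r)\ge(r-\theta)^+$. We claim that
$$\mathbb E\,\psi(Z_p)\le\frac{19a_p}\theta+\frac1k\sum_{C}\mathbb E\,\psi(Z_{pC}),\tag{4}$$
with an empty sum if $i=h$.

For $r\ge0$, put $q(r)=\mathbb P(Y_p>r)$ and $\beta(r)=\frac1k\sum_C\mathbb P(Z_{pC}>r)$. The collection $\{C:Z_{pC}>r\}$ depends only on $x_{i+2},\dots,x_h$, and $Y_p>r$ holds exactly when it covers $x_{i+1}$. Taking expectations in (3) and using Jensen's inequality gives $q\le\beta$ and $q+q^2/16\le\beta+h^{-2}$. For $r\le\theta$, it follows that
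$$2rq\le r^2q^2/16+16\le r^2(\beta-q)+17.$$

Write $a=a_p\le1$. We have $\psi(a)\le a/\theta^2$. Moreover, $\gamma(r+a)-\gamma(r)$ is at most $a(2r+1)/\theta^2$ and vanishes for $r\ge\theta$. Therefore
$$\begin{aligned}\mathbb E\,\psi(Z_p)-\mathbb E\,\psi(Y_p)&=\psi(a)+\int_0^\theta\big(\gamma(r+a)-\gamma(r)\big)q(r)\,dr\\&\le\frac a{\theta^2}\Big(1+18\theta+\int_0^\theta r^2(\beta-q)\,dr\Big)\le\frac{19a}\theta+\int_0^\infty\gamma\,(\beta-q)\,dr.\end{aligned}$$
Since $\int\gamma q=\mathbb E\,\psi(Y_p)$ and $\int\gamma\beta=\frac1k\sum_C\mathbb E\,\psi(Z_{pC})$, this proves (4).

Iterating (4) yields $\mathbb E\,\psi(Z_\emptyset)\le\frac{19}\theta\sum_pa_pk^{-|p|}\le\frac{19}\theta\|\xi\|_1/k^h$, which is the assertion. ∎

### 4.3. The second stage problem

**Theorem 1.** *It is NP-hard to approximate the second stage problem within any constant factor. For fixed $\varepsilon\in(0,1)$, it has no quasi-polynomial $(\log n)^{1-\varepsilon}$-approximation unless NP ⊆ QP. Both statements hold even if $W\le n$, there are no earliness penalties, and $F$ is feasible for the nominal durations.*

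**Proof.** Use $G_\varphi$ with $h$ even. Put $d^+=1$ on the milestones and $F=hk^h/2$ on the milestones and on $v_{n+1}$. All other entries are zero. We measure costs in units of $k^h|M|^h$.

By Lemma 1(c) and Lemma 3 with $\theta=h/2$, we have $\Omega(F)=h/2$ if $\varphi$ is satisfiable and $\Omega(F)\le38$ otherwise. Any factor below $h/76$ therefore decides satisfiability.

For constant $h$, the reduction is polynomial. For $h=2\lceil(\log m)^{1/\varepsilon}\rceil$, it is quasi-polynomial and $\log n=O(h^{1+\varepsilon}\log h)$. Hence $(\log n)^{1-\varepsilon}=o(h)$. ∎

For polynomial time, a stronger bound follows under a different assumption. Hajiaghayi and Yun (2026, Theorem 1.3) show that a deterministic polynomial-time polylogarithmic approximation of directed Steiner tree implies FPT = W[1]. This holds even for layered graphs with unit arc costs, the root in layer 0, and all terminals reachable and in the last layer.

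**Proposition 1.** *Unless FPT = W[1], the second stage problem has no polynomial-time polylogarithmic approximation, even if $W\le n$.*

**Proof.** Take such a graph with last layer $h$, delete unreachable vertices, and append $v_{n+1}$. Let the root be $v_0$ and give the other original vertices $u=1$. Terminals not yet connected get $d^+=1$ and $F=h-1$. All other data are zero.

For a 0/1 scenario, $f$ counts these terminals reached through delayed vertices only. Any scenario can be made 0/1 without loss by fixing an optimal flow and maximizing over $\xi$. Try all values of $\Gamma$. When $\Gamma$ is the optimal Steiner cost, a $\rho$-approximation connects a fraction $1/\rho$ of the remaining terminals with at most $\Gamma$ arcs. Repeating this gives an $O(\rho\log n)$-approximate Steiner tree. ∎

### 4.4. The complete problem

A gap between optimal values is not enough here, because we cannot evaluate the returned baseline. Instead, we read the answer from the places where the baseline reserves buffer time.

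**Theorem 2.** *It is NP-hard to approximate the complete problem within any constant factor. For fixed $\varepsilon\in(0,1/2)$, it has no quasi-polynomial $(\log n)^{1/2-\varepsilon}$-approximation unless NP ⊆ RQP. Both statements hold even if $W\le n$ and there are no earliness penalties.*

**Proof.** Given formulas $\varphi_1,\dots,\varphi_\mu$ of length at most $m$, place the projects $G_{\varphi_j}$ in parallel and keep $\Gamma=hk^h$. Every milestone has $c=1$ and $d^+=d$, and all other costs are zero. We again use the cost unit $k^h|M|^h$.

Let $\bar F_j$ be the average of $F/k^h$ over the milestones of project $j$. Lemmas 1(c) and 3 give
$$\mathrm{cost}(F)\ge\sum_j\bar F_j,\qquad \mathrm{cost}(F)\ge d(h-\bar F_j)\quad\text{if $\varphi_j$ is satisfiable.}\tag{5}$$
Suppose that $\nu$ of the formulas are satisfiable. Schedule their milestones at $hk^h$, the other milestones at $\theta k^h$, and all remaining tasks at 0. The bound in Lemma 3 is linear in the budget spent on a project, so summing it gives
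$$\mathrm{OPT}\le\nu h+(\mu-\nu)\theta+19dh/\theta.\tag{6}$$
From now on, $\theta$ is an even integer and $h=\theta^2$.

For a constant integer factor $\rho$, take $\mu=1$ and $d=4\rho$, and let $F$ be $\rho$-approximate. If the formula is satisfiable, the schedule above needs no repair. Then $\mathrm{OPT}\le h$, and (5) gives $\bar F_1\ge3h/4$. Otherwise, (5) and (6) give $\bar F_1\le\rho(1+76\rho)\theta$. A large constant $\theta$ separates the two cases.

For the second statement, take $d=\theta=2\lceil(\log m)^{1/\varepsilon}\rceil$ and $\mu\le\theta$. The instance has quasi-polynomial size, and $(\log n)^{1/2-\varepsilon}\le\theta/100$ for large $m$. If $\nu=1$, then $\mathrm{OPT}\le21h$, so the algorithm returns a baseline of cost less than $\theta h/4$. By (5), the set
$$J=\{j:\bar F_j>h/2\}$$
contains the satisfiable formula and has at most $\theta/2$ elements.

Now let $\varphi$ have exactly one satisfying assignment. We maintain at most $\theta/2$ distinct assignments to its first $i$ variables, one of which is correct. Extend each of them in both ways, and add each extension to a copy of $\varphi$ as unit clauses. This gives at most $\theta$ formulas, exactly one of which is satisfiable. Keep the extensions in $J$.

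After the last variable, the list contains the solution. Uniquely satisfiable formulas can thus be solved in quasi-polynomial time. Valiant and Vazirani (1986) give a randomized polynomial reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Hence NP ⊆ RQP. ∎

## 5. Approximation algorithms

Throughout this section, let
$$s=\big\lceil\sqrt{\log(2\Gamma)}\big\rceil,\qquad g=\lceil\log s\rceil+1\le s.$$
We construct flows that may violate the bounds $d^\pm$, keep the violation small on average, and scale down at the end.

### 5.1. Pieces and atoms

Fix an integer baseline $F$ and an integer $N$, which will be 1 or $2304s$. Multiply $t,u,F$ by $N$, which only changes the unit of time.

We obtain a network $H$ by replacing each task $w$ with a path of $N$ *delay arcs* from a new node $w'$ to $w$. Each of them has gain 0 and *bonus* $u_w/N$. An arc $(v,w)\in A$ becomes an arc $(v,w')$ of gain $F_v-F_w+t_w$. Every $v\in V$ carries a source of capacity $d_v^-$ and a sink of capacity $d_v^+$. The sources and sinks $\tau$ of capacity $d_\tau>0$ are the *terminals*.

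Selecting a set $S$ of delay arcs adds their bonuses to their gains. Let $\mathrm{val}(S)$ be the resulting maximum gain of a flow. If $|S|\le B:=N\Gamma$, then $\mathrm{val}(S)=f(\xi,F)$ for the scenario $\xi\in\mathcal U_\Gamma$ in which $N\xi_w$ is the number of selected arcs of $w$. Let $R=(nW)^{O(1)}$ bound the number of nodes, $B$, $\sum_\tau d_\tau$, and twice the absolute gain of any path under any selection.

For $0\le j\le B$, let $\ell_j(v,w)$ be the largest gain of a $v$–$w$ path with at most $j$ selected arcs, or $-\infty$ if there is no path. Dynamic programming computes this value and a selection attaining it. If $v\ne w$ and the value is finite, we call $(v,w,j)$ a *link* of gain $\ell_j(v,w)$ and *budget* $j$.

A *piece* consists of a node set $K$, a set of links within $K$ of total budget at most $B$, and a multiset of *routes* using each terminal $\tau$ at most $d_\tau$ times. A route goes from a source at $p$ to some $v\in K$ with gain $\ell_0(p,v)$. It then follows zero or more links to some $w\in K$, and goes to a sink at $r$ with gain $\ell_0(w,r)$. The *order* of the piece is $|K|$, its *value* is the total gain of its routes, and its *load* at $\tau$ is the number of routes using $\tau$.

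The algorithm assembles pieces from smaller objects. A *state* is a pair $(v,y)$ of a node and an integer with $|y|\le R$. A *class* is a pair $\kappa=(\kappa^-,\kappa^+)\ne(0,0)$ with entries in $\{0,1,2,4,\dots\}\cap[0,R]$. Its *weight* is $\omega_\kappa=\kappa^-+\kappa^+$. An *atom* handles a positive number of units, each having a class, in one of three ways.

- A *link atom* for $(v,w,j)$ moves its units from one state $(v,y)$ to the state $(w,y+\ell_j(v,w))$. Its budget is $j$.
- A *source atom* brings its units from sources to one state $(v,y)$. A unit of class $\kappa$ may come from $p$ only if $\ell_0(p,v)-y\ge\kappa^-$.
- A *sink atom* takes its units from one state $(w,y)$ to sinks. A unit of class $\kappa$ may go to $r$ only if $y+\ell_0(w,r)\ge\kappa^+$.

A source or sink atom has budget 0 and uses each terminal $\tau$ at most $d_\tau$ times.

For a multiset $Y$ of atoms, let $m_{\tau\kappa}(Y)$ count the units of class $\kappa$ at $\tau$. The load of $Y$ at $\tau$ is $\sum_\kappa m_{\tau\kappa}(Y)$, and its weight is $\omega(Y)=\sum_{\tau,\kappa}\omega_\kappa m_{\tau\kappa}(Y)$. Let $\mathrm{bud}(Y)$ be its total budget and $S(Y)$ the union of the selections of its links. Then $|S(Y)|\le\mathrm{bud}(Y)$.

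The *excess* of $Y$ records inflow minus outflow for every state and class, and $Y$ is *balanced* if the excess vanishes. The *signature* of $Y$ consists of its excess, budget and weight. A signature is *admissible* if its entries have absolute value at most $2R^2$ and the excess involves at most $\lceil\log_{3/2}(3R)\rceil$ states. There are $2^{(\log R)^{O(1)}}$ admissible signatures.

A multiset with admissible signature has *depth* 0 if it contains at most one atom. It has depth $i$ if it is a sum of $2^g$ multisets of depth $i-1$, which may be empty. Put $D(k)=\lceil\log_{3/2}(3k)/g\rceil$.

**Lemma 4.** *For every piece of order at most $k$, there is a balanced multiset $Y^*$ of depth $D(k)$ whose budget and loads are at most those of the piece, and whose weight is at least the value of the piece.*

**Proof.** Reoptimize the routes, keeping $K$ and the links and using the present loads as capacities. This is a network flow problem. It has an integral basic optimum whose used links form a forest. It also has an integral dual optimum with potentials $y_v$ and terminal prices $\alpha_\tau\ge0$.

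By complementary slackness, the steps of a used route from a source $\tau$ at $p$ to a sink $\tau'$ at $r$ satisfy
$$\ell_0(p,v)-y_v=\alpha_\tau,\qquad y_w=y_v+\ell_j(v,w),\qquad y_w+\ell_0(w,r)=\alpha_{\tau'}.$$
The route thus has gain $\alpha_\tau+\alpha_{\tau'}$, and its nodes satisfy $|y_v|\le R$.

Discard routes of gain zero. Give each other route the class obtained by rounding the positive entries of $(\alpha_\tau,\alpha_{\tau'})$ down to powers of two. On the states $(v,y_v)$, the routes define one atom per used link and at most one source atom and one sink atom per node. This multiset $Y^*$ is balanced. Each route contributes at least half its gain to $\omega(Y^*)$ at each of its two ends.

To bound the depth, join the forest into a tree by empty edges, and attach the source and sink atoms as pendant edges. The tree has fewer than $3|K|$ edges. A tree with at least two edges splits at a centroid into two edge-disjoint subtrees that share one node and have at most two thirds of the edges each.

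After $\lceil\log_{3/2}(3|K|)\rceil$ rounds of splitting, only single edges remain. A part has nonzero excess only at nodes where it was split off, and it gains at most one such node per round. So all parts have admissible signatures. Merging every $g$ rounds into one gives depth $D(k)$. ∎

We measure the competition for terminals by the symmetric bilinear form
$$Q(Z,Y)=\sum_\tau\frac1{d_\tau}\sum_{\kappa,\kappa'}\min\{\omega_\kappa,\omega_{\kappa'}\}\,m_{\tau\kappa}(Z)\,m_{\tau\kappa'}(Y).$$
Bounding the minimum by $\omega_\kappa$ shows that
$$Q(Z,Y)\le a\,\omega(Z)\quad\text{if $Y$ has load at most $a\,d_\tau$ at every $\tau$.}\tag{7}$$

**Lemma 5.** *If $Y$ is balanced and $Q(Y,Y)\le\beta\,\omega(Y)$ with $\beta>0$, then $\mathrm{val}(S(Y))\ge\omega(Y)/(16\beta)$.*

**Proof.** Since $H$ is acyclic, the units of each class decompose into source–sink paths. Under the selection $S(Y)$, a path of class $\kappa$ has gain at least $\omega_\kappa$, because the second coordinates of its states telescope. The paths have total weight $\omega(Y)/2$.

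Define the *crowding* of a path at its end $\tau$ as the number of paths at $\tau$ of at least the same weight, divided by $d_\tau$. Summing weight times crowding over all path ends gives at most $Q(Y,Y)$. So deleting the paths with crowding above $4\beta$ at some end removes weight at most $\omega(Y)/4$.

At most $4\beta d_\tau$ paths remain at $\tau$, as the lightest of them shows. Sending the amount $1/(4\beta)$ along each remaining path gives the required flow. ∎

### 5.2. Recursive greedy algorithm for the second stage problem

Adding $Y$ to $Z$ increases $Q(Z,Z)$ by $\Delta_Z(Y)=2Q(Z,Y)+Q(Y,Y)$.

**Algorithm 1** $\mathrm{Greedy}(\pi,Z,i)$

**Input:** admissible signature $\pi$, multiset $Z$, depth $i$

**Output:** a multiset with signature $\pi$, or failure if no candidate exists

1. If $i=0$, return a multiset $Y$ of at most one atom that has signature $\pi$ and minimizes $Q(Z,Y)$.
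2. Otherwise, consider every representation $\pi=\pi_1+\dots+\pi_{2^g}$ by admissible signatures. Compute $Y_j=\mathrm{Greedy}(\pi_j,Z+Y_1+\dots+Y_{j-1},i-1)$ for $j=1,\dots,2^g$.
3. Among the sums $Y=\sum_jY_j$ for which no call failed, return one minimizing $\Delta_Z(Y)$.

In Step 1, the signature determines a link atom completely. For a source or sink atom, it determines the state and the number of units per class, which leaves a transportation problem. For $i=O(\log R)$, the running time is therefore $2^{(\log R)^{O(1)}}$.

**Lemma 6.** *Let $Y^*$ have signature $\pi$, depth $i$ and loads at most $d_\tau$. Then $\mathrm{Greedy}(\pi,Z,i)$ returns a multiset $Y$ with*
$$\Delta_Z(Y)\le2Q(Z,Y^*)+(2i+1)\,\omega(Y^*).$$

**Proof.** Equal signatures imply equal weights. For $i=0$, we have $Q(Z,Y)\le Q(Z,Y^*)$, and $Q(Y,Y)\le\omega(Y)$ by (7).

For $i>0$, write $Y^*=\sum_jY_j^*$ with parts of depth $i-1$. Let $Y=\sum_jY_j$ be the candidate computed for their signatures, and put $Y_{<j}=Y_1+\dots+Y_{j-1}$. By induction,
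$$\Delta_Z(Y)=\sum_j\Delta_{Z+Y_{<j}}(Y_j)\le2Q(Z,Y^*)+2\sum_jQ(Y_{<j},Y_j^*)+(2i-1)\,\omega(Y^*).$$
The last sum is at most $Q(Y,Y^*)\le\omega(Y)=\omega(Y^*)$ by (7). The returned multiset is at least as good as this candidate. ∎

**Theorem 3.** *The second stage problem has an $O(\log\Gamma/\log\log\Gamma)$-approximation with running time $2^{(\log nW)^{O(1)}}$.*

**Proof.** Let $N=1$ and $D=D(2\Gamma)=O(s^2/g)$. Compute $Y=\mathrm{Greedy}(\pi,\emptyset,D)$ for every balanced admissible signature of budget at most $\Gamma$, and return the best selection $S(Y)$. Its value is at least $f(0,F)$ by monotonicity.

Take an optimal scenario and flow as in Lemma 1(b). The paths that use no selected arc have total gain at most $f(0,F)$. The others yield routes, without loss of gain, in the following piece. Its nodes are the endpoints of the selected arcs. Its links are these arcs with budget 1, together with all links of budget 0 between its nodes. This piece has order at most $2\Gamma$ and value at least $\Omega(F)-f(0,F)$.

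By Lemmas 4 and 6, some computed $Y$ has at least this weight and satisfies $Q(Y,Y)\le(2D+1)\omega(Y)$. By Lemma 5, the output has value at least $\Omega(F)/(32(2D+1))$. ∎

### 5.3. Competing with smaller delays

By Lemma 1(a), stretching a baseline by $\lambda$ divides the delays by $\lambda$, at the price of a factor $\lambda$ in the cost. We now show that a constant fraction of the value attainable with these smaller delays can be found already for $\lambda=O(s)$. Put
$$\lambda=N=2304s.$$

The next lemma distinguishes two situations. If paths with very different total delays overlap, they can be recombined into a much better flow. Otherwise, the flow can be cut into pieces of small order.

**Lemma 7.** *There is a number $T\ge0$ with $\max_{\xi\in\mathcal U_\Gamma}f(\xi/\lambda,F)\le f(0,F)+T/\lambda$ for which one of the following holds.*

*(a) $\Omega(F)\ge sT/1536$.*

*(b) There are pieces of order at most $2^{s+1}$ with total value at least $T/1152$, total budget at most $gB$, and total load at most $8s\,d_\tau$ at every $\tau$.*

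**Proof.** Let $y$ be optimal in (1) for $\xi=0$. For a path $P$ from $p$ to $r$, put
$$\sigma_P=y_p^++\sum_{(v,w)\in P}(F_w+y_w-F_v-y_v-t_w)+y_r^-.$$
All summands are nonnegative. The gain of $P$ without delays is $-\sigma_P+y_p^-+y_r^+$. Over any flow, the terms $y_p^-+y_r^+$ sum to at most $f(0,F)$.

Take $\xi^*$ and $z$ from Lemma 1(b). We say that $P$ *meets* $w$ if $\xi^*_w=1$ and $w$ is a node of $P$ other than the first. Let $U_P$ be the sum of $u_w$ over these tasks. Discard all paths with $\sigma_P\ge U_P/\lambda$, and let $T=\sum_Pz_PU_P$ over the remaining paths. The first assertion follows. If $T=0$, then (a) holds, so assume $T>0$.

For a task $w$ met by some path, let $z(w)$ be the total amount of these paths. Let $q_w$ be a median of their values $U_P$, weighted by $z_P$. Such a path is *short* at $w$ if $U_P\le q_w$, and *long* at $w$ if $U_P>sq_w$. Give the pair $(P,w)$ the mass $z_Pu_w$. The total mass is $T$.

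*Case 1: the long pairs have mass at least $T/4$.* Consider a path $P$ and tasks $w,\tilde w$ at which it is long, with $w$ equal to or before $\tilde w$. We send the amount
$$\frac{s\,z_Pu_wu_{\tilde w}}{2U_P^2}$$
along new paths. They follow a path short at $w$ from its start to $w$, then $P$ to $\tilde w$, and then a path short at $\tilde w$ to its end. Both short paths are chosen in proportion to their amounts.

The paths short at $w$ have total amount at least $z(w)/2$. If $P'$ is short and $P$ is long at $w$, then $s/U_P\le1/U_{P'}$. So the amount that uses $P'$ as its first part is at most
$$\sum_{w:\,P'\text{ short}}\ \sum_{P\text{ long at }w}\frac{s\,z_Pu_w}{2U_P}\cdot\frac{2z_{P'}}{z(w)}\le z_{P'}\sum_{w:\,P'\text{ short}}\frac{u_w}{U_{P'}}\le z_{P'}.$$
The same holds for last parts, so the new paths form a flow.

Each new path has $\sigma\le3U_P/\lambda$, and it collects all delays of $\xi^*$ on $P$ from $w$ to $\tilde w$ inclusive. Let $\rho_PU_P$ be the sum of $u_w$ over the tasks at which $P$ is long. The sum of $u_wu_{\hat w}u_{\tilde w}$ over weakly ordered triples of these tasks is at least $(\rho_PU_P)^3/6$. Since $\sum_Pz_PU_P\rho_P\ge T/4$, Jensen's inequality gives
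$$f(\xi^*,F)\ge\frac s2\sum_Pz_PU_P\Big(\frac{\rho_P^3}6-\frac3\lambda\Big)\ge\frac{sT}2\Big(\frac1{384}-\frac1{768}\Big).$$
This is (a).

*Case 2: the long pairs have mass less than $T/4$.* Then the pairs with $q_w\le U_P\le sq_w$ have mass at least $T/4$. Say that $P$ has *scale* $i$ if $2^i\le U_P<2^{i+1}$, and let
$$V_i=\{w:q_w/2<2^i\le sq_w\}.$$
Every task belongs to at most $g$ of these sets. In each of the pairs just mentioned, $w$ belongs to the set for the scale of $P$.

Call a path of scale $i$ *rich* if the tasks in $V_i$ contribute at least $U_P/8$ to $U_P$. The other paths account for mass at most $T/8$ among these pairs, so
$$\sum_{P\text{ rich}}z_PU_P\ge T/8.\tag{8}$$

Fix $i$ and put $\delta=2^i/(72s)$. The rich paths of scale $i$ form a forest in $H$. Give its nodes heights that increase by the bonus along delay arcs of tasks in $V_i$, and stay constant along all other arcs. Each increase is below $2^{i+1}/N\le\delta/4$.

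Call an arc *crossing* if $\lfloor\text{height}/\delta\rfloor$ changes along it. The components left after deleting the crossing arcs are *cells*. A rich path rises by at least $2^i/8=9s\delta$, so it has at least $8s+1$ crossing arcs. Between the first $8s+1$ of them it traverses $8s$ cells, and within each of these it rises by at least $\delta/2$.

Contract the cells and root each resulting tree. The crossing arcs of one task form a path in this tree, so the tree has at most $2\Gamma$ leaves. Call an edge *light* if the subtree of the child contains at most a fraction $2^{-s}$ of the leaves in the subtree of the parent. Every cell is incident to at most $2^s$ edges that are not light.

A path in the tree consists of an ascending and a descending part, so it has at most $2\log(2\Gamma)/s\le2s$ light edges. Hence every rich path enters and leaves at least $4s$ of its $8s$ cells through edges that are not light. Assign it to these cells.

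Within a cell, consider the union of the subpaths of all assigned paths. They have at most $2^s$ endpoints in total, and these include all leaves of the union. Let $K$ consist of the endpoints and the nodes of degree at least three. Then $|K|\le2^{s+1}$.

The segments between consecutive nodes of $K$ are directed paths, since each inner node has degree two and is traversed by a subpath. Replace each segment by a link whose budget is its number of delay arcs of tasks in $V_i$. An assigned path $P$ then gives $z_P$ routes, each with gain at least
$$\frac\delta2-\sigma_P\ge\frac{U_P}{288s}-\frac{U_P}{\lambda}\ge\frac{U_P}{576s}.$$

This defines one piece per cell. The pieces of scale $i$ have total budget at most $N|V_i|\le B$, and $\sum_iN|V_i|\le gB$. Every rich path is used in at least $4s$ and at most $8s$ pieces. Together with (8), this gives the bounds on value and load in (b). ∎

Now let $D=D(2^{s+1})$ and $\beta=2D+1+32s/g$. Note that $g\beta=O(s)$.

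**Algorithm 2** Approximate separation

**Input:** an instance and an integer baseline $F$

**Output:** a scenario $\xi\in\mathcal U_\Gamma$

1. Record the scenario from Theorem 3 and put $Z=\emptyset$.
2. Repeat the following for at most $8sR^2+1$ rounds, as long as $\mathrm{bud}(Z)\le B$.
   - Compute $Y=\mathrm{Greedy}(\pi,Z,D)$ for all balanced admissible $\pi$ of positive weight and budget at most $B$.
   - Among the results with $\Delta_Z(Y)\le\beta\,\omega(Y)$, choose one minimizing $\mathrm{bud}(Y)/\omega(Y)$. If there is none, go to Step 3.
   - Record the scenarios given by $S(Z)$ and $S(Y)$, and replace $Z$ by $Z+Y$.
3. Return the recorded scenario of largest value.

**Lemma 8.** *Algorithm 2 runs in time $2^{(\log nW)^{O(1)}}$, and its output $\xi$ satisfies $\max_{\xi'\in\mathcal U_\Gamma}f(\xi'/\lambda,F)\le O(1)\cdot f(\xi,F)$.*

**Proof.** The running time follows from that of Algorithm 1. Since $f(\xi,F)\ge f(0,F)$, it suffices to show $f(\xi,F)\ge T/O(s)$ when $T>0$. In case (a) of Lemma 7, Step 1 achieves this, because its factor is $O(s^2)$.

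In case (b), Lemma 4 turns the pieces into multisets $Y_1^*,Y_2^*,\dots$ of total weight $\omega^*$, where $T/1152\le\omega^*\le8sR^2$. Consider a round that starts with $\omega(Z)\le\omega^*/g$. By (7),
$$\sum_j\Big(\frac g{8s}Q(Z,Y_j^*)+\frac{\omega^*}{gB}\mathrm{bud}(Y_j^*)\Big)\le2\omega^*=2\sum_j\omega(Y_j^*).$$
So some $Y_j^*$ of positive weight satisfies
$$Q(Z,Y_j^*)\le\frac{16s}g\,\omega(Y_j^*)\qquad\text{and}\qquad\frac{\mathrm{bud}(Y_j^*)}{\omega(Y_j^*)}\le\frac{2gB}{\omega^*}.$$
By Lemma 6, the result for its signature passes the test in Step 2. The chosen $Y$ therefore has ratio at most $2gB/\omega^*$.

Each round increases the weight by at least one. Hence there is a first round after which $\omega(Z)>\omega^*/g$ or $\mathrm{bud}(Z)>B$. In both cases $\omega(Z)\ge\omega^*/(2g)$, in the second by the bound on the ratios.

One of the two multisets recorded in this round thus has weight at least $\omega^*/(4g)$. Both have budget at most $B$ and satisfy the hypothesis of Lemma 5. The output has value at least $\omega^*/(64g\beta)\ge T/O(s)$. ∎

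### 5.4. Cutting plane algorithm for the complete problem

**Theorem 4.** *The complete problem has an $O(\sqrt{\log\Gamma})$-approximation with running time $2^{(\log nW)^{O(1)}}$.*

**Proof.** We first bound the search region and the required precision. Write $p\Rightarrow r$ if $p\ne r$, $d_p^->0$, $d_r^+>0$, and $G$ has a $p$–$r$ path. Let $L(p,r)$ be the longest duration of such a path, excluding $p$, with at most $\Gamma$ delays. In topological order, define
$$F_r^\circ=\max\big(\{0\}\cup\{F_p^\circ+L(p,r):p\Rightarrow r\}\big).$$
These are integers of size $O(nW)$, and $\Omega(F^\circ)=0$ by (2).

Replacing $F$ by $\min\{F,F^\circ\}$ leaves the gain of each usable path either nonpositive or no larger than before. So some optimal baseline satisfies $F\le F^\circ$.

If $c^TF^\circ=0$, we return $F^\circ$. Otherwise, some $v$ has $c_v\ge1$ and $F_v^\circ\ge1$. For every baseline $F$, sending one unit shows that $F_r\ge F_p+L(p,r)-\Omega(F)$ whenever $p\Rightarrow r$. Thus $F_v\ge1-(|V|-1)\Omega(F)$, and $\mathrm{OPT}\ge1/|V|$ follows.

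Put
$$\eta=\Big(|V|\sum_v(c_v+2d_v^+)\Big)^{-1}.$$
Changing each entry of $F$ by at most $\eta$ changes $c^TF+f(\xi,F)$ by at most $1/|V|\le\mathrm{OPT}$, for every $\xi$.

For $\zeta=1/|V|,2/|V|,4/|V|,\dots$, run the ellipsoid method (Grötschel et al., 1988) on the convex set
$$K_\zeta=\{F:0\le F\le F^\circ+\mathbf 1,\ \mathrm{cost}(F)\le\zeta\},$$
until the volume drops below $\eta^{|V|}$. This takes polynomially many steps.

At a center $F$ inside the box, round $F$ down to $\hat F\in\eta\mathbb Z^V$. Apply Algorithm 2 to $\hat F$, with all times multiplied by $1/\eta$, and obtain $\xi$. If $c^TF+f(\xi,F)>\zeta$, an optimal flow for $(\xi,F)$ gives a linear inequality separating $F$ from $K_\zeta$. Otherwise, stop and return $\lambda\hat F$.

If $\zeta\ge2\,\mathrm{OPT}$, then $K_\zeta$ contains a cube of side $\eta$. The procedure therefore returns a baseline at some $\zeta<4\,\mathrm{OPT}$. By Lemmas 1(a) and 8,
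$$\mathrm{cost}(\lambda\hat F)\le\lambda\Big(c^T\hat F+\max_{\xi'\in\mathcal U_\Gamma}f(\xi'/\lambda,\hat F)\Big)\le O(\lambda)\big(c^T\hat F+f(\xi,\hat F)\big)\le O(\lambda)(\zeta+\mathrm{OPT}).$$
Since $\lambda=O(\sqrt{\log\Gamma})$, the theorem follows. ∎

## 6. Conclusion

We strengthened the NP-hardness of the second stage problem to hardness of approximation, and we proved a corresponding result for finding a baseline. For polynomially bounded integer data and quasi-polynomial time, and assuming NP ⊄ RQP, the optimal exponent of $\log n$ in the approximation factor is $1$ for the second stage problem and $1/2$ for the complete problem.

The algorithms serve to locate these exponents and are not meant for computation. By Proposition 1, the factor in Theorem 3 cannot be reached in polynomial time unless FPT = W[1]. We leave open whether the factor in Theorem 4 can be reached in polynomial time, and whether the running times can be made quasi-polynomial in the input length for exponentially large data.
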